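\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\Y{\mathcal Y}
\def\L{\mathcal L}
\def\e{\varepsilon}
\def\Dind{D_{\mathrm{ind}}}
\def\htu{\hat\tau_{\mathrm{unadj}}}

\title{\bf Rerandomization after the fact: design-based limits on what balanced designs add to covariate adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates can be balanced in the design stage of an experiment or adjusted for in the analysis stage. The two routes are known to be equally efficient when the outcome regression can be estimated consistently. We compare them without that assumption, for finite populations, covariates of any dimension, and all estimators. We show that rerandomization can be performed after the experiment. By discarding a vanishing fraction of the units, without looking at the outcomes, an analyst can turn a randomized block experiment into a random subsample of a rerandomized one. This holds for every balance criterion with acceptance probability $n^{-o(1)}$, a range that cannot be enlarged, and for much smaller acceptance probabilities when the criterion is smooth. Such rerandomization therefore does not lower the local minimax risk over any class of populations, however heterogeneous the treatment effects. We then consider general designs. If the individual effects lie in a class of metric entropy $o(n)$, no design improves on independent assignment, analyzed optimally, by more than the largest eigenvalue of its assignment correlation matrix. Blocks of size $b$, combined with any rerandomization of acceptance probability $e^{-o(n)}$, remove at most a fraction $1/b$ of the risk. This bound is sharp, and without the entropy condition the gain from blocking can be infinite.
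\end{abstract}

\section{Introduction}

Random assignment makes treatment groups comparable on average, but the realized groups differ in their baseline covariates. One remedy acts in the design stage and restricts the assignments, by blocking (Fisher 1926), by rerandomization (Morgan and Rubin 2012; Li et al.\ 2018), or by both (Wang et al.\ 2023). The other acts in the analysis stage, through least squares (Lin 2013), the Lasso (Bloniarz et al.\ 2016), or other prediction methods (Wager et al.\ 2016). A basic question is whether the first remedy can deliver precision that no version of the second can.

The known answers concern settings in which the relevant regression can be learned. With a fixed number of covariates, rerandomization leaves the limit law of the least squares adjusted estimator unchanged (Li and Ding 2020). For independent draws from a fixed super-population, no design beats the semiparametric bound at the optimal propensity score (Armstrong 2022). Zhu, Liu and Yang (2021) extended the equivalence to Lasso adjustment in randomized block experiments, with sparsity $o(\sqrt n/\log p)$ and a fixed number of rerandomized covariates. Yet in their simulations, rerandomization lowered the root mean squared error of the Lasso-adjusted estimator by $9\%$ to $33\%$. Forcing the Lasso to adjust for the same covariates recovered only $3\%$ to $10\%$.

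This finding raises the possibility that design has an advantage of its own in high dimensions. A design balances covariates without estimating their coefficients. An adjustment has to estimate them, and when it cannot do so consistently it pays a first-order price in variance (Jiang et al.\ 2022). Deciding the matter requires a comparison of all estimators, on classes of populations for which no oracle variance is attainable. Recent optimality results do not provide this comparison. They either fix the unadjusted estimator (Cytrynbaum 2026) or consider the class of all bounded populations, on which covariates carry no information (Hull 2026; Sudijono et al.\ 2026).

We give two answers. First, rerandomization can be reproduced in the analysis stage. From a randomized block experiment we construct a new assignment with exactly the rerandomized law, and a small set of units independent of it, such that the new and actual assignments agree off that set. Any procedure intended for the rerandomized experiment can then be run on the data at hand. The construction covers every criterion with acceptance probability $n^{-o(1)}$. For the Mahalanobis and maximum-imbalance criteria it covers most thresholds with acceptance probability $e^{-o(\sqrt n)}$. It uses no sparsity, no outcome model and no restriction on treatment effect heterogeneity. Second, we bound the gain from an arbitrary design when the treatment effects, but not necessarily the outcomes, have low complexity. The bound is the largest eigenvalue of the assignment correlation matrix, which Efron (1971) introduced to measure accidental bias. It allows blocks of size $b$ to improve on the best adjustment by the factor $b/(b-1)$, and we show that this factor cannot be lowered.

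Section~\ref{sec:frame} sets up the framework. Section~\ref{sec:main} gives the construction and the main theorems, Section~\ref{sec:sharp} shows in what sense they are sharp, and Section~\ref{sec:dis} discusses what remains open. The Supplementary Material contains the proofs.

\section{Framework and notation}\label{sec:frame}

Sections~\ref{sec:block} and~\ref{sec:rerand} describe the designs, and Section~\ref{sec:risk} defines the risk by which we compare them.

\subsection{Randomized block experiments}\label{sec:block}

There are $n$ units, divided into blocks $[1],\dots,[M]$. Block $m$ has $n_{[m]}$ units, of which $n_{[m]1}\in\{1,\dots,n_{[m]}-1\}$ are treated. The number and sizes of the blocks are arbitrary, so complete randomization and matched pairs are included. Let $\Omega\subset\{0,1\}^n$ be the set of assignments with these counts. Stratified randomization, denoted by $D_0$, draws $Z$ uniformly from $\Omega$. We write $P_0$ and $E_0$ for probability and expectation under $D_0$. Unit $i\in[m]$ has propensity score $e_i=n_{[m]1}/n_{[m]}$, and we put $w_i=1/\{e_i(1-e_i)\}$.

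\begin{condition}\label{cond:e}
For a constant $c>0$, we have $c\le e_i\le1-c$ for all $i$ and $n$.
\end{condition}

A population is a fixed array $Y=\{Y_i(z)\}\in[0,1]^{2n}$ of potential outcomes. The individual effects are $\tau_i=Y_i(1)-Y_i(0)$, and the target is $\tau(Y)=n^{-1}\sum_i\tau_i$. We observe $Z$ and $Y_i^{\rm obs}=Y_i(Z_i)$. The covariates are fixed and known, and their dimension is unrestricted. An estimator is any function of the observed data, the covariates and independent auxiliary randomness. The weighted difference in means is
\[
\htu=n^{-1}\sum_iw_i(Z_i-e_i)Y_i^{\rm obs}.
\]

\subsection{Stratified rerandomization with a general criterion}\label{sec:rerand}

Let $\varphi:\Omega\to[0,1]$ be an acceptance function, which may depend on the covariates in any way. Stratified rerandomization draws from $D_0$ repeatedly and accepts a draw $z$ with probability $\varphi(z)$. The resulting design is
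\[
D(z)=\varphi(z)D_0(z)/p_a,\qquad p_a=E_0\varphi(Z)>0.
\]
The usual choice is $\varphi=I(Q\le a)$, where $Q$ measures imbalance and $a$ is a threshold. All designs in this paper are chosen before any outcome is observed.

\subsection{Local minimax risk and notation}\label{sec:risk}

Whatever is believed about the relation between outcomes and covariates is expressed by a class $\Y=\Y_n\subset[0,1]^{2n}$. For example, $\Y$ may consist of the populations within a given distance of a linear model, sparse or dense. Let $\Y^\delta$ be the set of populations within $\ell_1$ distance $\delta n$ of a member of $\Y$. The local minimax risk of a sequence of designs $D$ is
\[
R(\Y;D)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{Y\in\Y^\delta}\ n\,\mathrm{MSE}_D(\hat\tau;Y),
\]
where $\mathrm{MSE}_D(\hat\tau;Y)=E_D\{\hat\tau-\tau(Y)\}^2$. As in classical efficiency theory, the shrinking neighborhood excludes estimators whose precision is destroyed by a negligible change in the population.

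For $i\ne j$ in the same block $[m]$, let $\sigma_{ij}z$ be $z$ with coordinates $i$ and $j$ exchanged. We call this a swap and put $r_{ij}=1/(n_{[m]}-1)$. Sums over $ij$ run over unordered within-block pairs. For a set $S$ of units, $Y^S$ is $Y$ with both potential outcomes of every unit in $S$ set to zero. We write $x_+=\max(x,0)$, and $C$ denotes a constant that may change from line to line.

\section{Rerandomization, blocking, and the best possible adjustment}\label{sec:main}

Section~\ref{sec:method} describes how to rerandomize in the analysis stage, and Section~\ref{sec:theory} states when this is possible. Section~\ref{sec:general} treats general designs.

\subsection{Rerandomization in the analysis stage}\label{sec:method}

It is easy to improve balance by discarding units. The difficulty is that the retained units are then selected on the basis of their assignments, so randomization no longer justifies the analysis. The following definition removes this difficulty.

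\begin{definition}
An \emph{emulation} of a design $D$ is a joint law of $(Z,Z',S)$, not depending on $Y$, under which $Z\sim D_0$, $Z'\sim D$, and the set $S\subset\{1,\dots,n\}$ is independent of $Z'$. It \emph{succeeds} if $Z_i=Z_i'$ for all $i\notin S$, and \emph{fails} otherwise.
\end{definition}

Suppose that the experiment was run with $Z\sim D_0$. The analyst draws $(Z',S)$ from its conditional law given $Z$ and records the outcomes in $S$ as zero. On success, the result is exactly the data that assignment $Z'$ would have produced on the population $Y^S$. Conditionally on $S$, that population is fixed and $Z'\sim D$.

We want $S$ to be a small, representative sample. A \emph{pair thinning of rate $\e$} selects each within-block pair independently with probability $1-\exp(-\e r_{ij})$ and takes the union of the selected pairs. Every unit is retained with probability $e^{-\e}$.

Our construction uses random swaps. Let $f_t(z)$ be the expected value of $\varphi/p_a$ at time $t$ when we start from $z$ and swap each pair $ij$ at rate $r_{ij}$. Thus $f_0$ is the density of $D$ with respect to $D_0$, and $f_t\to1$ as $t\to\infty$.

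\medskip
\noindent\textbf{Algorithm 1} (Rerandomization after the experiment).
\begin{enumerate}
\item Start from the actual assignment $Z$ at $t=\infty$ and let $t$ decrease to $0$. In state $z$, swap the pair $ij$ at rate $r_{ij}\{f_t(\sigma_{ij}z)/f_t(z)-1\}_+$. Call the path $Z(t)$, and set $Z'=Z(0)$.
\item Along this path, select each pair $ij$ as a decoy at rate
\[
r_{ij}\big[\e e^{-t}-\{1-f_t(\sigma_{ij}Z(t))/f_t(Z(t))\}_+\big].
\]
\item Let $S$ consist of the units in swapped pairs and decoy pairs.
\end{enumerate}
Step 1 moves the assignment toward balance. The decoys in Step 2 make $S$ independent of $Z'$.

\subsection{Theoretical properties}\label{sec:theory}

The first theorem is exact. It places no restriction on $n$, $p_a$ or the propensity scores.

\begin{theorem}\label{thm:smooth}
Suppose that $\varphi>0$ and that $\varphi(\sigma_{ij}z)\le(1+\e)\varphi(z)$ for every $z$ and every swap. Then Algorithm 1 is an emulation of $D$ that succeeds with probability one, and $S$ is a pair thinning of rate $\e$.
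\end{theorem}

A hard threshold can be approximated by such an acceptance function.

\begin{corollary}\label{cor:hard}
Suppose that a swap changes $Q$ by at most $L$, and let $\e,\eta,p_0\in(0,1)$. Consider the thresholds $a$ with $P_0(Q\le a)\ge p_0$. For all of them outside a set of Lebesgue measure at most
\[
\frac{2L\log(1/p_0)}{\eta\log(1+\e)},
\]
the design with $\varphi=I(Q\le a)$ has an emulation that fails with probability at most $\eta$ and in which $S$ is a pair thinning of rate $\e$.
\end{corollary}

\begin{remark}[Many covariates]
Assume Condition~\ref{cond:e} and bounded covariates, and let $\hat\tau_x$ be their weighted difference in means. For $Q=\sqrt n\|\hat\tau_x\|_\infty$ we have $L=O(n^{-1/2})$, whatever the number of covariates. The same holds for $Q=(\mathrm{Ma}/k)^{1/2}$, where $\mathrm{Ma}$ is the Mahalanobis distance of $k$ covariates, provided that the eigenvalues of $n\operatorname{cov}(\hat\tau_x)$ are bounded away from zero. In both cases $\e$, $\eta$ and the measure of the exceptional set can all tend to zero if $\log(1/p_0)=o(\sqrt n)$. For fixed $p_0$, any rate $\e$ with $\e\sqrt n\to\infty$ suffices.
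\end{remark}

The next theorem assumes nothing about the criterion. Since a criterion may prescribe the assignments of a few units, a small additional set must be discarded.

\begin{theorem}\label{thm:any}
Suppose that Condition~\ref{cond:e} holds. There is $c_1>0$, depending only on $c$, such that for every $n\ge3$, every acceptance function and every $\e\in(0,1]$, the design $D$ has an emulation with $S=S_0\cup S_1$ and the following properties. The set $S_0$ is a pair thinning of rate $\e$. The size of $S_1$ is at most twice a Poisson variable with mean at most $n^{1/4}/p_a$. The failure probability is at most
\[
6\Big(\frac{\log^2n}{\e^2\,p_a\,n^{c_1\e}}\Big)^{1/3}.
\]
\end{theorem}

Call a sequence of designs \emph{emulable} if it has emulations with vanishing failure probability and $S=S_0\cup S_1$, where $S_0$ is a pair thinning of rate $\e_n\to0$ and $E|S_1|^2=o(n)$. Taking $\e_n^2=\{\log(1/p_a)+\log\log n\}/\log n$ in Theorem~\ref{thm:any} shows that every stratified rerandomization with $p_a=n^{-o(1)}$ is emulable. So are the designs of Theorem~\ref{thm:smooth} with $\e\to0$, and those of Corollary~\ref{cor:hard} with $\e,\eta\to0$.

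\begin{theorem}\label{thm:risk}
Suppose that Condition~\ref{cond:e} holds and that $D$ is emulable. Then, for every class $\Y$,
\[
R(\Y;D_0)\le R(\Y;D).
\]
Moreover, in the setting of Theorem~\ref{thm:smooth}, for every estimator $\hat\tau$ there is an estimator $\tilde\tau$ such that, for all $Y$,
\begin{equation}\label{eq:finite}
\mathrm{MSE}_{D_0}(\tilde\tau;Y)^{1/2}\le e^{\e}\big\{E_S\,\mathrm{MSE}_D(\hat\tau;Y^S)\big\}^{1/2}+\{2(e^\e-1)/n\}^{1/2}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:risk} allows any estimator under rerandomization, including a Lasso-adjusted estimator with any tuning and no sparsity. Rerandomization may well improve a given estimator. If the design is emulable, the improved precision was already available, to first order, without it.

\begin{remark}[Inference]
Emulation reproduces the law of the data, so it also applies to tests and intervals. In the setting of Theorem~\ref{thm:smooth}, a randomization test of the hypothesis of no effects, with reference law $D$, is exact given $S$. Also given $S$, a confidence interval has the same coverage for $\tau(Y^S)$ as it would have under $D$. These statements do not require bounded outcomes.
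\end{remark}

\begin{remark}[Proof techniques]
Dwivedi et al.\ (2019) showed that light thinning can lower the discrepancy of a random sample. Austrin et al.\ (2014) showed that control over a random subset of bits can bias a function of them. Emulation requires in addition that a prescribed law be produced, and that the discarded set be independent of the result. We transport $D$ to $D_0$ along a heat flow, in the spirit of Kim and Milman (2012), using only the net flow between neighboring assignments. Theorem~\ref{thm:any} controls that flow by the hypercontractive method of Kahn et al.\ (1988).
\end{remark}

\subsection{The gain from an arbitrary design}\label{sec:general}

We next consider designs that need not be emulable, including blocking itself. The benchmark is $\Dind$, which treats the units independently with probabilities $e_i$. Here the $e_i$ may be any numbers satisfying Condition~\ref{cond:e}.

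\begin{condition}\label{cond:effect}
For every $\eta>0$, the set of effect vectors $\{(\tau_1,\dots,\tau_n):Y\in\Y\}$ can be covered by $e^{o(n)}$ balls of $\ell_1$ radius $\eta n$.
\end{condition}

\begin{condition}\label{cond:design}
There are a constant $\Lambda$ and a mean-zero random vector $\xi$, defined jointly with $Z\sim D$, such that
\[
\operatorname{cov}(\xi)\preceq\Lambda\operatorname{diag}\{e_i(1-e_i)\},\qquad \sum_iE(Z_i-e_i-\xi_i)^2=o(n).
\]
\end{condition}

\begin{remark}
Condition~\ref{cond:effect} holds for constant effects. It also holds for effects that are linear in $s_n$ of $p$ covariates with $s_n\log(ep/s_n)=o(n)$. It excludes idiosyncratic effects of fixed variance, but it places no restriction on the control outcomes. Condition~\ref{cond:design} holds with $\xi_i=Z_i-e_i$ for any design that has marginals $e_i$ and whose correlation matrix has eigenvalues at most $\Lambda$.
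\end{remark}

\begin{theorem}\label{thm:spectral}
Suppose that Conditions~\ref{cond:e}--\ref{cond:design} hold. Then
\[
R(\Y;D)\ge R(\Y;\Dind)/\Lambda .
\]
In particular, suppose that Conditions~\ref{cond:e} and~\ref{cond:effect} hold and that all blocks have at least $b$ units. Then every stratified rerandomization with $\log(1/p_a)=o(n)$ satisfies
\[
R(\Y;D)\ge(1-1/b)\,R(\Y;\Dind).
\]
\end{theorem}

If the smallest block size diverges, blocking and rerandomization together therefore give no first-order gain over coin flips. The proof also shows that $R(\Y;\Dind)$ is approached by estimators that are exactly unbiased for every population.

\begin{remark}[Balance and robustness]
The largest eigenvalue of the correlation matrix bounds how much a design can inflate the variance of the Horvitz--Thompson estimator (Harshaw et al.\ 2024). For balanced blocks of size $b$, Hull (2026) finds the worst-case loss $b/(b-1)$ among affine estimators. Theorem~\ref{thm:spectral} shows that the same number bounds the gain once the analysis is optimal.
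\end{remark}

\begin{remark}[Connection to leave-one-out adjustment]
We extract from any estimator under $D$ a rule that predicts each unit from the others. We then use that rule in a cross-fitted adjustment of the type studied by Wager et al.\ (2016) and Wu and Gagnon-Bartsch (2018). For exactly unbiased estimators, the link with prediction goes back to Godambe and Joshi (1965), and Spiess (2025) gives a leave-one-out representation. Our argument has to handle biased estimators under designs about which only second moments are known.
\end{remark}

\section{Sharpness}\label{sec:sharp}

In this section $e_i=1/2$ for all $i$. We first show that $p_a=n^{-o(1)}$ is the exact range in which every criterion is emulable.

\begin{proposition}\label{prop:poly}
For every $\kappa>0$ there is $\theta>0$ with the following property. Under complete randomization and for large even $n$, there is an acceptance function with $p_a\ge n^{-\kappa}$ such that every emulation that succeeds with probability at least $1/2$ has $E|S|\ge\theta n/3$.
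\end{proposition}

The constant in Theorem~\ref{thm:spectral} is also exact.

\begin{proposition}\label{prop:block}
Let $b$ be even, and let $D_0$ have blocks of size $b$. For every $\eta>0$ there is a class $\Y$ with no treatment effects such that $R(\Y;\Dind)>0$ and
\[
R(\Y;D_0)\le(1-1/b+\eta)\,R(\Y;\Dind).
\]
\end{proposition}

This block design is a rerandomization of the completely randomized design with $p_a\ge(b+1)^{-n/b}$. By Theorem~\ref{thm:spectral}, complete randomization is no better than $\Dind$ on this class. Hence, for every $\kappa>0$, some rerandomization with $p_a\ge e^{-\kappa n}$ gives a strict gain, and the exponent $o(n)$ cannot be improved.

Finally, Condition~\ref{cond:effect} cannot be dropped for blocking, although Theorem~\ref{thm:risk} needs nothing like it for rerandomization.

\begin{proposition}\label{prop:twins}
Let $D_0$ be a paired design, and let $\Y$ consist of the populations in which the two units of each pair have the same potential outcomes. Then $R(\Y;D_0)=0$ and $R(\Y;\Dind)\ge1/4$.
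\end{proposition}

\section{Discussion}\label{sec:dis}

Blocking is formally a kind of rerandomization, but the two differ in what they add to the analysis. Rerandomization with the acceptance probabilities used in practice can be reproduced afterwards, at a vanishing cost, for any covariates and any estimator. Small blocks can give precision that no analysis recovers. They remove at most a fraction $1/b$ of the risk when the treatment effects can be learned, and possibly all of it otherwise.

Our conclusions are first-order and do not argue against rerandomizing. Emulation discards data, the rate in Theorem~\ref{thm:any} is only logarithmic, and we have not studied the computation of $f_t$. One case also remains open. For an arbitrary criterion with acceptance probability between $n^{-o(1)}$ and $e^{-o(n)}$, we bound the gain only under Condition~\ref{cond:effect}. Proposition~\ref{prop:poly} shows that removing this condition would require a method other than emulation.

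\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Austrin, P., Chung, K.-M., Mahmoody, M., Pass, R. and Seth, K. (2014). On the impossibility of cryptography with tamperable randomness. \emph{Advances in Cryptology, CRYPTO 2014}.

Bloniarz, A., Liu, H., Zhang, C.-H., Sekhon, J. S. and Yu, B. (2016). Lasso adjustments of treatment effect estimates in randomized experiments. \emph{Proc. Natl. Acad. Sci.} 113.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6.

Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.} 18.

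Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields} 174.

Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} 58.

Fisher, R. A. (1926). The arrangement of field experiments. \emph{J. Minist. Agric. G. B.} 33.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann. Math. Statist.} 36.

Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.} 119.

Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

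Kahn, J., Kalai, G. and Linial, N. (1988). The influence of variables on Boolean functions. \emph{Proc. 29th FOCS}.

Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354.

Lee, T.-Y. and Yau, H.-T. (1998). Logarithmic Sobolev inequality for some models of random walks. \emph{Ann. Probab.} 26.

Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. \emph{J. R. Stat. Soc. B} 82.

Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment--control experiments. \emph{Proc. Natl. Acad. Sci.} 115.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann. Appl. Stat.} 7.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40.

Spiess, J. (2025). Optimal estimation when researcher and social preferences are misaligned. \emph{Econometrica} 93.

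Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proc. Natl. Acad. Sci.} 113.

Wang, X., Wang, T. and Liu, H. (2023). Rerandomization in stratified randomized experiments. \emph{J. Amer. Statist. Assoc.} 118.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Evaluation Review} 42.

Zhu, K., Liu, H. and Yang, Y. (2021). Design-based theory for Lasso adjustment in randomized block experiments and rerandomized experiments. arXiv:2109.11271.
\par\endgroup

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{sec:pre} collects results on random swaps, the basic coupling and a concentration inequality. Section~\ref{sec:proofs} proves the results in the main text.

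\section{Some preliminary results}\label{sec:pre}

\subsection{The swap semigroup}

For $g:\Omega\to\mathbb R$, define
\[
\nabla_{ij}g=g\circ\sigma_{ij}-g,\qquad \L=\sum_{ij}r_{ij}\nabla_{ij},\qquad P_t=e^{t\L}\quad(t>0).
\]
Norms $\|g\|_q$ of such functions are taken in $L^q(D_0)$. The sum of all transpositions of a block commutes with each of them, so $P_t$ commutes with every $\nabla_{ij}$. Since $-\frac{d}{dt}\|P_tg\|_2^2=\sum_{ij}r_{ij}\|\nabla_{ij}P_tg\|_2^2$,
\begin{equation}\label{eq:energy}
\int_0^\infty\sum_{ij}r_{ij}\|\nabla_{ij}P_tg\|_2^2\,dt\le\|g\|_2^2 .
\end{equation}

On a single block, $\L$ generates the Bernoulli--Laplace model. Its spectral gap is $n_{[m]}/(n_{[m]}-1)\ge1$ (Diaconis and Shahshahani 1987). It satisfies the logarithmic Sobolev inequality
\[
\operatorname{Ent}(g^2)\le C\log\frac{n_{[m]}^2}{n_{[m]1}(n_{[m]}-n_{[m]1})}\ E_0(-g\L g)
\]
with an absolute constant $C$ (Lee and Yau 1998). Both properties pass to products, and the second implies hypercontractivity (Diaconis and Saloff-Coste 1996). Hence, under Condition~\ref{cond:e}, there is $\alpha\in(0,1]$ depending only on $c$ such that, for all $t>0$,
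\begin{equation}\label{eq:hyper}
\|P_tg-E_0g\|_2\le e^{-t}\|g\|_2,\qquad \|P_tg\|_{2+\alpha t}\le\|g\|_2 .
\end{equation}

\begin{lemma}\label{lem:ratio}
Let $f>0$, $f_0=f$ and $f_t=P_tf$. Let $A(t)$ be the maximum of $f_t(z)/f_t(z')$ over distinct $z,z'\in\Omega$ that differ by one swap. Then $A(t)-1\le\{A(0)-1\}e^{-t}$.
\end{lemma}

\begin{proof}
The function $A\ge1$ is a maximum of finitely many smooth functions. It therefore suffices to show that every maximizing ratio has derivative at most $-(A-1)$. Let $f_t(z)=Af_t(z')$, where $z'=\sigma_{ij}z$ and $i,j\in[m]$. The derivative of the ratio is $\{\L f_t(z)-A\L f_t(z')\}/f_t(z')$. All states have the same total jump rate, so the numerator equals
\[
\sum_{x}r(z,x)f_t(x)-A\sum_{x'}r(z',x')f_t(x'),
\]
where the sums run over the neighbors of $z$ and of $z'$, and $r$ denotes the jump rate. We match the terms of the two sums in three groups.

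A swap $\sigma$ involving neither $i$ nor $j$ contributes a multiple of $f_t(\sigma z)-Af_t(\sigma z')$. This is nonpositive, because $\sigma z$ and $\sigma z'$ are neighbors.

Swaps involving exactly one of $i$ and $j$ lead to the $n_{[m]}-2$ common neighbors $x$ of $z$ and $z'$. Each contributes $r_{ij}(1-A)f_t(x)\le r_{ij}(1-A)f_t(z')$, because $f_t(x)\ge f_t(z)/A$.

The swap $\sigma_{ij}$ contributes $r_{ij}(1-A^2)f_t(z')\le2r_{ij}(1-A)f_t(z')$.

The total is at most $r_{ij}n_{[m]}(1-A)f_t(z')\le-(A-1)f_t(z')$.
\end{proof}

\subsection{A coupling along the semigroup}

Let $f>0$ be a density with respect to $D_0$, with $f_t$ as in Lemma~\ref{lem:ratio}. Draw $Z(0)$ with density $f$. Independently, for each pair $ij$, draw a Poisson process of \emph{rings} $(t,u)\in(0,\infty)\times(0,1)$ with intensity $r_{ij}\,dt\,du$. At a ring $(t,u)$ of the pair $ij$, the current state $z$ jumps to $\sigma_{ij}z$ if and only if
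\[
u\le\{1-f_t(\sigma_{ij}z)/f_t(z)\}_+ .
\]

\begin{lemma}\label{lem:flow}
The state $Z(t)$ has density $f_t$. For deterministic measurable levels $u_{ij}(t)\ge0$, the expected number of jumps up to time $T$ that are caused by rings with $u>u_{ij}(t)$ is at most
\[
\int_0^T\sum_{ij}r_{ij}E_0\{|\nabla_{ij}f_t|-u_{ij}(t)f_t\}_+\,dt .
\]
\end{lemma}

\begin{proof}
If the density at time $t$ is $f_t$, the net flow into $z$, divided by $D_0(z)$, is
\[
\sum_{ij}r_{ij}\big[\{\nabla_{ij}f_t(z)\}_+-\{-\nabla_{ij}f_t(z)\}_+\big]=\L f_t(z).
\]
So $f_t$ solves the forward equation, whose solution is unique. In state $z$, the jumps in question occur at rate $r_{ij}\{-\nabla_{ij}f_t(z)/f_t(z)-u_{ij}(t)\}_+$. Integrating against $f_t(z)D_0(z)$ gives the bound.
\end{proof}

\subsection{Concentration under stratified randomization}

The following facts are standard, and we include the short argument.

\begin{lemma}\label{lem:conc}
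If $|g(z)-g(z')|\le\|z-z'\|_1$ on $\Omega$, then $E_0\exp\{\lambda(g-E_0g)\}\le\exp(\lambda^2n/2)$ for all real $\lambda$. Consequently, for any stratified rerandomization $D$, we can couple $Z\sim D$ and $Z^0\sim D_0$ so that $E\|Z-Z^0\|_1\le\{2n\log(1/p_a)\}^{1/2}$.
\end{lemma}

\begin{proof}
Reveal the coordinates one at a time. The conditional laws given the two possible values of the next coordinate can be coupled so that they differ by one swap. Each martingale increment of $g$ thus has range at most $2$, and Hoeffding's lemma gives the first claim.

The density of $D$ is at most $1/p_a$, so Jensen's inequality gives $\lambda(E_Dg-E_0g)\le\lambda^2n/2+\log(1/p_a)$. Optimize over $\lambda$ and apply Kantorovich--Rubinstein duality.
\end{proof}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Run the coupling with $f=\varphi/p_a$, and put $Z'=Z(0)$. Let $S$ be the union of the pairs that have a ring with $u\le\e e^{-t}$. These rings have total intensity $\e r_{ij}$ for the pair $ij$, so $S$ is a pair thinning of rate $\e$. (If $\e>1$, let $u$ range over $(0,\infty)$; rings with $u>1$ cause no jumps.) The set $S$ is a function of the rings alone, so it is independent of $Z'$.

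By Lemma~\ref{lem:ratio},
\[
1-f_t(\sigma_{ij}z)/f_t(z)\le1-1/A(t)\le A(t)-1\le\e e^{-t}.
\]
Hence every jump is caused by one of the finitely many rings that define $S$. The limit $Z=Z(\infty)$ exists and agrees with $Z'$ off $S$. By Lemma~\ref{lem:flow} and $f_t\to1$, it has law $D_0$.

It remains to identify the conditional law given $Z$. The time reversal of the process jumps from $z$ to $x=\sigma_{ij}z$ at rate
\[
\{f_t(x)/f_t(z)\}\,r_{ij}\{1-f_t(z)/f_t(x)\}_+,
\]
which is the rate in Step 1 of Algorithm 1. Given the path, the rings that cause no jump form a Poisson process on the region above the jump level. Those with $u\le\e e^{-t}$ have the rate in Step 2. \qed

\subsection{Proof of Corollary~\ref{cor:hard}}

Put $\beta=\log(1+\e)/L$ and $G(a)=\log P_0(Q\le a)$. On the half-line where $G\ge\log p_0$, the function $G$ is nondecreasing and increases by at most $\log(1/p_0)$. By the weak-type Hardy--Littlewood inequality on the line, every $a$ in this half-line outside a set of measure at most $2\log(1/p_0)/(\eta\beta)$ satisfies
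\[
G(a+x)-G(a)\le\eta\beta x\qquad\text{for all }x>0.
\]
For such $a$, let $\tilde\varphi=\exp\{-\beta(Q-a)_+\}$. Then
\[
E_0\tilde\varphi=\int_0^\infty\beta e^{-\beta x}P_0(Q\le a+x)\,dx\le P_0(Q\le a)/(1-\eta).
\]
So the design $\tilde D$ defined by $\tilde\varphi$ gives probability at least $1-\eta$ to $\{Q\le a\}$, and conditionally on this event it equals $D$. Theorem~\ref{thm:smooth} applies to $\tilde D$. Whenever the assignment it produces has $Q>a$, replace that assignment by an independent draw from $D$. The result has law $D$ and is still independent of $S$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

Put $c_1=\alpha/16$ and $\eta=\{\log^2n/(\e^2p_an^{c_1\e})\}^{1/3}$. We may assume $\eta<1$, which implies $1/p_a\le n^{c_1\e}$. Let
\[
f=(1-\eta)\varphi/p_a+\eta .
\]
Then $f_t\ge\eta$ and $\|f\|_2^2\le1/p_a$. Draw $Z'\sim D$. Let $Z(0)$ equal $Z'$ with probability $1-\eta$, and let it be an independent draw from $D_0$ otherwise. Run the coupling up to time $T=\e/2+\log n$.

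By \eqref{eq:hyper}, the law of $Z(T)$ is within total variation distance $p_a^{-1/2}/n\le n^{-1/2}\le\eta$ of $D_0$. So we can define $Z\sim D_0$ with $P\{Z\ne Z(T)\}\le\eta$.

\textbf{Step 1 (The discarded set).} Let $u_0=\e/(2\log n)$. Let $S_0$ be the union of the pairs that have a ring with $t\le\e/2$, or a ring with $\e/2<t\le T$ and $u\le u_0$. The total intensity of these rings is $\e r_{ij}$, so $S_0$ is a pair thinning of rate $\e$.

For $t>\e/2$, put $J_{ij}(t)=\|\nabla_{ij}f_{t-\e/2}\|_2$. Let $S_1$ be the union of the pairs that have a ring at a time $t\in(\e/2,T]$ with $J_{ij}(t)>n^{-1/8}$. The number of these rings is Poisson, and by \eqref{eq:energy} its mean is at most $n^{1/4}/p_a$.

Both sets are functions of the rings alone, so $S=S_0\cup S_1$ is independent of $Z'$.

\textbf{Step 2 (The remaining jumps).} Any jump not covered by Step 1 is caused by a ring with $t>\e/2$, $u>u_0$ and $J_{ij}(t)\le n^{-1/8}$. Put $\gamma=\alpha\e/2\le1$. Since $\nabla_{ij}f_t=P_{\e/2}\nabla_{ij}f_{t-\e/2}$, inequality \eqref{eq:hyper} gives $\|\nabla_{ij}f_t\|_{2+\gamma}\le J_{ij}(t)$. For $x\ge0$ and $0<y\le1$ we have $(x-y)_+\le x^{2+\gamma}/y^2$. Therefore, when $J_{ij}(t)\le n^{-1/8}$,
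\[
E_0(|\nabla_{ij}f_t|-u_0f_t)_+\le\frac{J_{ij}(t)^{2+\gamma}}{(u_0\eta)^2}\le\frac{n^{-c_1\e}J_{ij}(t)^2}{(u_0\eta)^2}.
\]
By Lemma~\ref{lem:flow}, with infinite levels at the other pairs and times, and by \eqref{eq:energy}, the expected number of uncovered jumps is at most
\[
\frac{n^{-c_1\e}}{p_a(u_0\eta)^2}=4\eta .
\]

The emulation succeeds if $Z(0)=Z'$, $Z(T)=Z$ and there is no uncovered jump. It therefore fails with probability at most $6\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

Let $W$ be the value of $\hat\tau$ on the data that $Z'$ would produce from $Y^S$. Define $\tilde\tau=e^\e W$ if the emulation succeeds, and $\tilde\tau=\htu$ otherwise. This is computable from the data observed under $D_0$. Since $S$ is independent of $Z'$,
\begin{equation}\label{eq:W}
E\{W-\tau(Y^S)\}^2=E_S\,\mathrm{MSE}_D(\hat\tau;Y^S).
\end{equation}

The variables $e^\e I(i\notin S_0)$ have mean one and variance $e^\e-1$. Their covariances are $e^{\e r_{ij}}-1\le r_{ij}(e^\e-1)$ within blocks and zero across blocks. As $|\tau_i|\le1$,
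\begin{equation}\label{eq:thin}
E\{e^\e\tau(Y^{S_0})-\tau(Y)\}^2\le2(e^\e-1)/n .
\end{equation}
In the setting of Theorem~\ref{thm:smooth}, $S=S_0$ and the emulation never fails. Minkowski's inequality then gives \eqref{eq:finite}.

Now let $D$ be emulable, and let $\rho>R(\Y;D)$. There are $\delta>0$ and estimators $\hat\tau\in[-1,1]$ with $n\,\mathrm{MSE}_D\le\rho$ on $\Y^{2\delta}$ for large $n$. Let $Y\in\Y^\delta$. The size of $S_0$ is stochastically at most twice a Poisson variable with mean $\e_nn/2$, and $E|S_1|^2=o(n)$. So Chebyshev's inequality gives $P(2|S|>\delta n)=o(1/n)$, and \eqref{eq:W} is at most $\{\rho+o(1)\}/n$.

By \eqref{eq:thin} and $|\tau(Y^S)-\tau(Y^{S_0})|\le|S_1|/n$, we have $E\{e^{\e_n}\tau(Y^S)-\tau(Y)\}^2=o(1/n)$. Finally, Lemma~\ref{lem:conc} gives $E_0\{\htu-\tau(Y)\}^4\le C/n^2$. By the Cauchy--Schwarz inequality, the failure event contributes $o(1/n)$ to the mean squared error.

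All bounds are uniform over $Y\in\Y^\delta$. Hence $R(\Y;D_0)\le\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:spectral}}

Define $H_i(Y)=(1-e_i)Y_i(1)+e_iY_i(0)$. Then
\begin{equation}\label{eq:HT}
w_i(Z_i-e_i)Y_i^{\rm obs}=\tau_i+w_i(Z_i-e_i)H_i(Y).
\end{equation}
A \emph{leave-one-out predictor} is a family of maps $\mu_i:[0,1]^{2n}\to[0,1]$ such that $\mu_i$ depends on neither potential outcome of unit $i$. Its loss is
\[
\ell(Y)=n^{-1}\sum_iw_i\{H_i(Y)-\mu_i(Y)\}^2 .
\]
Say that $v$ is \emph{attainable} if, for some $\delta>0$ and all large $n$, there is such a predictor with $\ell\le v$ on $\Y^\delta$. We use two lemmas, whose proofs are given below.

\begin{lemma}\label{lem:extract}
Under Conditions~\ref{cond:e} and~\ref{cond:design}, every $v>\Lambda R(\Y;D)$ is attainable.
\end{lemma}

\begin{lemma}\label{lem:crossfit}
Under Conditions~\ref{cond:e} and~\ref{cond:effect}, $R(\Y;\Dind)\le v$ for every attainable $v$.
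\end{lemma}

Together they give the first claim. For the second, take the coupling in Lemma~\ref{lem:conc} and put $\xi_i=Z_i^0-e_i$. Then $\sum_iE(Z_i-e_i-\xi_i)^2=E\|Z-Z^0\|_1=o(n)$. The correlation matrix of $Z^0$ is block diagonal, with eigenvalues $0$ and $n_{[m]}/(n_{[m]}-1)$. So Condition~\ref{cond:design} holds with $\Lambda=b/(b-1)$. \qed

\subsection{Proof of Lemma~\ref{lem:extract}}

Choose $\rho>R(\Y;D)$ with $\Lambda\rho<v$. There are $\delta>0$ and estimators $\hat\tau\in[-1,1]$ with $n\,\mathrm{MSE}_D\le\rho$ on $\Y^{2\delta}$ for large $n$. Fix $0<\e\le\min(\delta/10,1/6)$ with $\Lambda\rho/(1-2\e)^2<v$, and put $N=(\rho n+1)^{1/2}$. Constants $C$ may depend on $c$, $\rho$, $\Lambda$ and $\e$.

In this proof, $E$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm over $Z$, $\xi$ and the randomness of the estimator. Let $U(Y)=n\{\hat\tau-\tau(Y)\}$ be the scaled error on population $Y$, so that $|U(Y)|\le2n$. For any random variable $V$, Condition~\ref{cond:design} gives
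\begin{equation}\label{eq:bessel}
\sum_iw_i\{E(\xi_iV)\}^2\le\Lambda\|V\|^2 .
\end{equation}
To see this, apply the Cauchy--Schwarz inequality to $V$ and $\sum_iw_iE(\xi_iV)\xi_i$.

\textbf{Step 1 (Smoothing).} For $s=(s_{iz})\in\{-1,1\}^{2n}$, let the $\omega_{iz}$ be independent Bernoulli variables with means $q_{iz}=1-2\e+\e s_{iz}$. Let $\omega Y$ denote the entrywise product. Define
\[
\bar U(s)=E_\omega U(\omega Y),\qquad \bar U_i(s)=E_\omega U(\omega Y^{\{i\}}),
\]
\[
\Delta_{iz}(s)=E_\omega\{U(\omega Y)\mid\omega_{iz}=1\}-E_\omega\{U(\omega Y)\mid\omega_{iz}=0\}.
\]
For each assignment, $\hat\tau$ depends on only one potential outcome of unit $i$, and $\tau$ is additive. Hence $\Delta_{iz}$ depends on neither $s_{i0}$ nor $s_{i1}$, and
\begin{equation}\label{eq:add}
\bar U=\bar U_i+q_{i0}\Delta_{i0}+q_{i1}\Delta_{i1}.
\end{equation}

Let $Y\in\Y^\delta$. Except with exponentially small probability, $\omega$ has at most $8\e n$ zeros. In that case $\omega Y$ and $\omega Y^{\{i\}}$ lie in $\Y^{2\delta}$. So for large $n$ and every $s$, both $E_\omega\|U(\omega Y)\|^2$ and $E_\omega\|U(\omega Y^{\{i\}})\|^2$ are at most $N^2$. We apply Jensen's inequality, and Bessel's inequality for the orthogonal variables $\omega_{iz}-q_{iz}$, whose variances are at least $\e/2$. This gives
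\begin{equation}\label{eq:norms}
\|\bar U\|\le N,\qquad\|\bar U_i\|\le N,\qquad\sum_{i,z}\|\Delta_{iz}\|^2\le2N^2/\e .
\end{equation}

\textbf{Step 2 (Unobserved outcomes).} Put $g_{iz}=E\Delta_{iz}$. On the event $Z_i\ne z$ the estimator does not see $Y_i(z)$, so $\Delta_{iz}=(1-2z)Y_i(z)$ there. Writing $Z_i-e_i=(z-e_i)+(Z_i-z)$, we obtain
\[
E\{(Z_i-e_i)\Delta_{iz}\}=(z-e_i)g_{iz}+P(Z_i\ne z)Y_i(z).
\]
Let $k_i=\|Z_i-e_i-\xi_i\|$. Since $E\xi_i=0$, we have $|EZ_i-e_i|\le k_i$. Thus
\begin{equation}\label{eq:ident}
\big|E(\xi_i\Delta_{iz})-|z-e_i|Y_i(z)-(z-e_i)g_{iz}\big|\le k_i(1+\|\Delta_{iz}\|).
\end{equation}
By \eqref{eq:norms} and $\sum_ik_i^2=o(n)$, the right-hand sides sum to $o(n)$. Note that $\sum_z|z-e_i|Y_i(z)=H_i(Y)$.

\textbf{Step 3 (Flattening the bias).} For an unbiased estimator, all $g_{iz}$ would vanish. In general we make them small on average by tilting the law of $s$. Let $B(s)=E\bar U(s)$, and fix a large constant $\lambda$. Let $\nu$ be the uniform law on $\{-1,1\}^{2n}$, and let $\pi$ have density proportional to $\exp\{\lambda B(s)/N\}$ with respect to $\nu$.

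As $|B|\le N$, the relative entropy of $\pi$ with respect to $\nu$ is at most $2\lambda$. Superadditivity of relative entropy and Pinsker's inequality give $\sum_{i,z}(E_\pi s_{iz})^2\le4\lambda$. Hence $\sum_{i,z}|E_\pi s_{iz}|\le(8\lambda n)^{1/2}$.

By \eqref{eq:add}, $B$ is affine in $s_{iz}$ with slope $\e g_{iz}$. Under $\pi$, the conditional mean of $s_{iz}$ given the other signs is therefore $\tanh(\lambda\e g_{iz}/N)$. Using $|\tanh x-x|\le x^2$, $|\tanh x|\le|x|$ and \eqref{eq:norms}, we get
\[
\sum_{i,z}|E_\pi g_{iz}|\le\frac{N(8\lambda n)^{1/2}}{\lambda\e}+2\lambda N,\qquad
\sum_{i,z}|E_\pi(s_{iz}g_{iz})|\le2\lambda N .
\]
Combining these bounds with \eqref{eq:ident} and $q_{iz}=1-2\e+\e s_{iz}$ yields
\begin{equation}\label{eq:flat}
\sum_i\Big|\sum_zE_\pi\{q_{iz}E(\xi_i\Delta_{iz})\}-(1-2\e)H_i(Y)\Big|\le Cn\lambda^{-1/2}+o(n).
\end{equation}

\textbf{Step 4 (The predictor).} For every population $Y$, define
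\[
F_i(Y)=E_\pi E(\xi_i\bar U),
\]
where $\bar U$ and $\pi$ are computed from $Y$ with the constants above. For $Y\in\Y^\delta$, inequalities \eqref{eq:bessel} and \eqref{eq:norms} give $\sum_iw_iF_i(Y)^2\le\Lambda N^2$.

Let $\pi_i$ be the tilted law computed from $Y^{\{i\}}$, and put $B_i=E\bar U_i$ and $h_i=E(\xi_i\bar U_i)$. By \eqref{eq:add},
\[
F_i(Y)-F_i(Y^{\{i\}})=\sum_zE_\pi\{q_{iz}E(\xi_i\Delta_{iz})\}+(E_\pi h_i-E_{\pi_i}h_i).
\]
The exponents that define $\pi$ and $\pi_i$ lie in $[-\lambda,\lambda]$. Their densities thus differ by at most $e^{4\lambda}(\lambda/N)(|B-B_i|+E_\nu|B-B_i|)$. By \eqref{eq:bessel}--\eqref{eq:norms}, both $\sum_i(B-B_i)^2$ and $\sum_ih_i^2$ are at most $Cn$ for every $s$. The Cauchy--Schwarz inequality now gives
\[
\sum_i|E_\pi h_i-E_{\pi_i}h_i|\le C\lambda e^{4\lambda}\sqrt n .
\]
Together with \eqref{eq:flat}, this shows that the numbers
\[
d_i=|F_i(Y)-F_i(Y^{\{i\}})-(1-2\e)H_i(Y)|
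\]
satisfy $\sum_id_i\le Cn\lambda^{-1/2}+o(n)$, uniformly over $Y\in\Y^\delta$.

Let $\mu_i(Y)$ be $-F_i(Y^{\{i\}})/(1-2\e)$, truncated to $[0,1]$. It does not depend on unit $i$, and
\[
|H_i(Y)-\mu_i(Y)|\le\min\Big\{1,\frac{|F_i(Y)|+d_i}{1-2\e}\Big\}.
\]
Since $\min(1,x+y)^2\le x^2+2y$ for $x,y\ge0$, we conclude that
\[
\ell(Y)\le\Lambda\rho/(1-2\e)^2+C\lambda^{-1/2}+o(1).
\]
This is less than $v$ when $\lambda$ and then $n$ are large. \qed

\subsection{Proof of Lemma~\ref{lem:crossfit}}

Let $\mu$ have loss at most $v$ on $\Y^\delta$. Fix an integer $K\ge3$ and $0<\delta'<\min(\delta/2,1)$, and let $Y\in\Y^{\delta'}$. Constants $C$ may depend on $c$, $v$ and $\delta$, but not on $K$ or $\delta'$. Assign the units independently and uniformly to $K$ folds, and call the first fold the pilot.

\textbf{Step 1 (Learning the effects).} Write $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$. By Condition~\ref{cond:effect}, there is a set $\mathcal N\subset[-1,1]^n$ of size $e^{o(n)}$, not depending on $Y$, that contains a point within $\ell_1$ distance $2\delta'n$ of $\boldsymbol\tau$. Let $\hat d$ minimize
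\[
\sum_{i\in\text{pilot}}\{d_i^2-2d_iw_i(Z_i-e_i)Y_i^{\rm obs}\}
\]
over $d\in\mathcal N$. This is a sum of $n$ independent bounded terms, with mean $(\|d-\boldsymbol\tau\|_2^2-\|\boldsymbol\tau\|_2^2)/K$. By Hoeffding's inequality, its expected maximal deviation over $\mathcal N$ is $o(n)$. Hence $E\|\hat d-\boldsymbol\tau\|_2^2\le4\delta'n+o(n)$, and so
\[
E\|\hat d-\boldsymbol\tau\|_1\le2n\sqrt{\delta'}+o(n).
\]

\textbf{Step 2 (The estimator).} Define an array $\hat Y$ as follows. For pilot units, both entries are zero. For any other unit $j$, truncate $Y_j^{\rm obs}+(z-Z_j)\hat d_j$ to $[0,1]$, and obtain $\hat Y_j(z)$ by applying the map $x\mapsto\lfloor Kx+u_j\rfloor/K$. Here the $u_j$ are independent and uniform on $[0,1)$. Before rounding, the value is within $|\hat d_j-\tau_j|$ of $Y_j(z)$. Therefore
\begin{equation}\label{eq:impute}
E\|\hat Y-Y\|_1\le Cn(1/K+\sqrt{\delta'})+o(n).
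\end{equation}

Given the folds, the pilot assignments and the $u_j$, call a non-pilot unit $j$ \emph{unstable} if the pair $\{\hat Y_j(0),\hat Y_j(1)\}$ changes with $Z_j$. Over $u_j$, this has probability at most $2K|\hat d_j-\tau_j|$. The expected number of unstable units is thus at most $4Kn\sqrt{\delta'}+o(n)$.

For pilot units, put $\hat\mu_i=0$. For the others, let $\hat\mu_i$ be $\mu_i$ evaluated at $\hat Y$ with the fold of $i$ set to zero. Define
\[
\tilde\tau=n^{-1}\sum_iw_i(Z_i-e_i)(Y_i^{\rm obs}-\hat\mu_i).
\]
By \eqref{eq:HT},
\[
n\{\tilde\tau-\tau(Y)\}=\sum_iw_i(Z_i-e_i)\{H_i(Y)-\hat\mu_i\}.
\]
Each $\hat\mu_i$ is independent of $Z_i$, so $\tilde\tau$ is unbiased for every population.

\textbf{Step 3 (The variance).} Split the last sum into pilot, unstable and stable units. The pilot part has second moment at most $Cn/K$.

Condition on the folds, the pilot assignments and the $u_j$. Within one fold, the unstable terms are independent and centered given the assignments in the other folds. By the Cauchy--Schwarz inequality over folds, the unstable part has second moment at most $CK^2n\sqrt{\delta'}+o(n)$.

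Condition also on the assignments of the unstable units. Then every $\hat\mu_i$ is fixed. So the stable part has second moment at most
\[
E\sum_{i\notin\text{pilot}}w_i\{H_i(Y)-\hat\mu_i\}^2\le E\sum_{i\notin\text{pilot}}w_i\{H_i(\hat Y)-\hat\mu_i\}^2+CE\|\hat Y-Y\|_1 .
\]
Let $\hat Y'$ be $\hat Y$ with each non-pilot unit set to zero independently with probability $1/(K-1)$. Given the pilot set and $\hat Y$, the variable $\hat\mu_i$ has the law of $\mu_i(\hat Y')$. The latter is independent of whether unit $i$ is set to zero. The first term on the right is therefore at most
\[
\frac{K-1}{K-2}\,nE\ell(\hat Y').
\]
By \eqref{eq:impute} and Markov's inequality, $P(\hat Y'\notin\Y^\delta)\le C(1/K+\sqrt{\delta'})+o(1)$. As $\ell\le C$ everywhere, the stable part has second moment at most $n\{v+C(1/K+\sqrt{\delta'})+o(1)\}$.

All bounds are uniform over $Y\in\Y^{\delta'}$. Apply Minkowski's inequality to the three parts. Then let $n\to\infty$, $\delta'\to0$ and $K\to\infty$, in this order. \qed

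\subsection{Proof of Proposition~\ref{prop:poly}}

Let $g=\lfloor(1+\kappa/2)\log_2n\rfloor$, and take $\lfloor n/g\rfloor$ disjoint groups of $g$ units. Accept an assignment if some group is entirely treated.

Under complete randomization, each pattern on one group has probability $2^{-g}\{1+o(1)\}$, and each pattern on two groups has probability $4^{-g}\{1+o(1)\}$. Since $(n/g)2^{-g}\to0$, the Bonferroni inequalities give $p_a\sim(n/g)2^{-g}$. This exceeds $n^{-\kappa}$ for large $n$.

Let $h_2$ be the binary entropy function. Choose $\theta\in(0,1/2)$ with $(1+\kappa/2)\{1-h_2(\theta)\}>1$. Under $D_0$, the probability that some group has fewer than $\theta g$ controls is $O(n2^{-g\{1-h_2(\theta)\}})=o(1)$.

Given an emulation, choose $G$ uniformly among the groups that are entirely treated under $Z'$. By symmetry $G$ is uniform over all groups, and it is independent of $S$. With probability at least $1/2-o(1)$, the emulation succeeds and $Z$ has at least $\theta g$ controls in $G$. These units must all lie in $S$. Hence, for large $n$,
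\[
E|S|\ge\lfloor n/g\rfloor E|S\cap G|\ge\lfloor n/g\rfloor\theta g\{1/2-o(1)\}\ge\theta n/3. \qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:block}}

For small $\zeta>0$, let $\Y$ consist of the populations with $Y_i(1)=Y_i(0)=y_i$ and
\[
\sum_m\sum_{i\in[m]}(y_i-\bar y_{[m]})^2\le\zeta^2n(1-1/b),
\]
where $\bar y_{[m]}$ is the block mean. By \eqref{eq:HT}, for any population,
\begin{equation}\label{eq:var}
n\,\mathrm{MSE}_{D_0}(\htu;Y)=\frac{4b}{n(b-1)}\sum_m\sum_{i\in[m]}\{H_i(Y)-\bar H_{[m]}(Y)\}^2 .
\end{equation}
This is at most $4\zeta^2+C\delta$ on $\Y^\delta$. So $R(\Y;D_0)\le4\zeta^2$.

For the lower bound, let $x_i$ be the sum of a block effect, normal with mean $1/2$ and variance $\zeta$, and a unit effect, normal with mean $0$ and variance $\zeta^2$. All these effects are independent. Let $y_i$ be $x_i$ truncated to $[0,1]$. Truncation does not increase within-block sums of squares. By the law of large numbers, for every $\delta>0$ this population lies in $\Y^\delta$ with probability tending to one.

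The conditional variance of $x_i$ given the other $x_j$ is $\zeta^2\{1+1/(b-1+\zeta)\}$, and $E(x_i-y_i)^2=o(\zeta^2)$ as $\zeta\to0$. Every leave-one-out predictor thus has expected loss at least $4\zeta^2\{b/(b-1)-o(1)\}$, where $o(1)$ refers to $\zeta\to0$. The loss is bounded, so no smaller value is attainable. Lemma~\ref{lem:extract}, with $D=\Dind$ and $\Lambda=1$, gives the same lower bound for $R(\Y;\Dind)$. Taking $\zeta$ small completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:twins}}

By \eqref{eq:var} with $b=2$, the scaled risk of $\htu$ is $O(\delta)$ on $\Y^\delta$. So $R(\Y;D_0)=0$.

Now give the two potential outcomes of each pair independent Bernoulli$(1/2)$ priors. Under $\Dind$, on average $n/4$ pairs have both units in the same arm. Each such pair leaves one potential outcome unobserved. That outcome has posterior variance $1/4$ and coefficient $\pm2/n$ in $\tau$. The Bayes risk, multiplied by $n$, is $n\cdot(n/4)\cdot(4/n^2)\cdot(1/4)=1/4$. \qed

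\end{document}
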